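# A SHORT PROOF OF THE CHARACTERIZATION OF NON-UNIFORM GENERATION WITH REPLAY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In *language generation in the limit* (Kleinberg & Mullainathan, 2024), an algorithm sees strings from a hidden target language and must eventually produce new ones. In the *replay* model of Racca, Valko, and Sanyal (2026), its own earlier outputs, right or wrong, may come back as examples. A recent manuscript (Anonymous, 2026) characterizes non-uniform generation in this model by a condition in which finitely many strings are added to each language. We give a simpler proof of this theorem, for arbitrary collections over a countable universe. We read off one sequence of strings from the algorithm, and add to each language the terms whose index is below its threshold. The added sets are finite by definition, and checking that they work comes down to comparing an index with a threshold. The construction also preserves thresholds exactly. The manuscript's second main theorem, which describes the achievable thresholds, therefore follows with no further algorithm or adversary.

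## 1 INTRODUCTION

When can a learner go on producing correct new strings if its examples may include its own mistakes? Kleinberg & Mullainathan (2024) modeled generation as a game on a known collection $\mathcal C$ of infinite languages. An adversary lists the strings of a secret target $L\in\mathcal C$, and the algorithm answers each with a string of its own. From some point on, the answers must be members of $L$ that have not yet been listed.

One can also ask when that point arrives. *Non-uniform generation* requires it to come within $d(L)$ distinct examples, where the threshold $d(L)$ depends only on the target. Such thresholds exist for all countable collections (Li, Raman, and Tewari, 2025; Charikar & Pabbaraju, 2025).

Racca, Valko, and Sanyal (2026) showed that this fails once the adversary may *replay* earlier outputs, and asked which collections remain non-uniformly generatable. The answer is the main theorem of Anonymous (2026), which we call the *source paper*. That paper also determines, by a separate argument, which thresholds can be achieved. We obtain both theorems from one short construction.

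### 1.1 Our Results

**Characterizing non-uniform generation.** Enlarge each language $H$ by a finite set $E_H$. Given a sample $S$, intersect the sets $H\cup E_H$ over all languages $H\supseteq S$. The main theorem says that generation is possible exactly when the enlargements can be chosen to make this intersection infinite for all large enough samples from each target. Our proof takes every enlargement to be a prefix of one sequence.

**Informal theorem** (Theorem 3.2)**.** *Thresholds $d$ are achievable under replay exactly when some sequence of strings $y_1,y_2,\dots$ makes*

$$\bigcap_{H\in\mathcal C:\,S\subseteq H}\big(H\cup\{y_n:n<d(H)\}\big)$$

*infinite for each $L\in\mathcal C$ and each finite $S\subseteq L$ with $|S|\ge d(L)$.*

The harder direction is to build the sets $E_H$ from an algorithm. The source paper forms a doubly indexed array of outputs and keeps an infinite tail of each row. It defines $E_H$ as an infinite union of these tails, with $H$ removed. It must then prove $E_H$ finite, by bounding both the rows that contribute and the contribution of each row.

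We keep one output for each index $n$. There are no tails or infinite unions, and there is no finiteness claim to prove. We also get $|E_H|\le d(H)-1$, whereas counting the contributions in the earlier argument gives $d(H)(d(H)-1)/2$.

**Characterizing threshold profiles.** In the source paper, passing from an algorithm to the sets $E_H$ and back may raise the thresholds. Its theorem on thresholds is proved with a second algorithm and a second adversary argument. Our passage returns the thresholds it started with, so that theorem reduces to two observations about intersections (Theorem 4.1).

### 1.2 Other Related Work

The source paper contains the only earlier proof that we know. For the easier direction we use its algorithm, with one change: the excluded strings come from an arbitrary sequence, which need not be the given enumeration of the universe. Both proofs use two devices of Racca, Valko, and Sanyal (2026). The algorithm begins by repeating its first input (their Section 4), and the adversary replays the latest output forever (their Theorem 5.1).

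A single sequence that eventually stays inside each language appears in the *generation without samples* of Bai, Panigrahi, and Zhang (2026). Our sequence can be viewed as interleaving such sequences, one per sample, by the standard device of listing each task infinitely often.

Other recent characterizations concern different guarantees. Li, Han, Jiang, and Gao (2026) characterize ordinary generation in the limit through finite witnesses inside each language. Li & Zhang (2026) characterize proper generation under replay for finite collections. The proofs below invoke no result from any of these papers.

## 2 PRELIMINARIES

We recall the model and the quantities used in the source paper. The universe $U=\{u_1,u_2,\dots\}$ is countably infinite and ordered by this enumeration. The collection $\mathcal C$ is any nonempty family, possibly uncountable, of infinite subsets of $U$. The letters $H$ and $L$ always denote members of $\mathcal C$. A *sample* is a finite subset of $U$. An intersection over an empty family equals $U$, and $\mathbb N=\{1,2,\dots\}$.

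**Generation under replay.** An algorithm is an arbitrary function taking inputs $x_1,\dots,x_t\in U$ to an output $o_t\in U$. For a given algorithm, an input sequence is *valid for $L$* if

$$x_t\in L\cup\{o_1,\dots,o_{t-1}\}\qquad\text{for all }t.$$

The sequence may contain repetitions and need not exhaust $L$. Put $S_t:=\{x_1,\dots,x_t\}$ and $q_t:=|S_t|$.

**Definition 2.1** (Threshold profile)**.** An algorithm *achieves* a profile $d:\mathcal C\to\mathbb N$ if, for each $L$ and each input sequence valid for $L$, we have $o_t\in L\setminus S_t$ whenever $q_t\ge d(L)$. When some algorithm achieves some profile, $\mathcal C$ is *non-uniformly generatable under replay*.

**Enlarged intersections.** Given finite sets $E_H\subseteq U\setminus H$, define for each sample $S$ and language $L$

$$K_E(S):=\bigcap_{H\supseteq S}(H\cup E_H),\tag{1}$$

$$D_E(L):=\sup\{|S|: S\subseteq L\text{ is a sample and }K_E(S)\text{ is finite}\},\tag{2}$$

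where $\sup\varnothing=0$. For $m\in\mathbb N$, the inequality $D_E(L)<m$ thus says that $K_E(S)$ is infinite for all samples $S\subseteq L$ with $|S|\ge m$.

## 3 CHARACTERIZING NON-UNIFORM GENERATION

This section proves the main theorem. For a sequence $y_1,y_2,\dots$ in $U$, with repetitions allowed, write

$$Y_m:=\{y_n:n<m\}.$$

We begin with an example showing what a well-chosen sequence does.

**Example 3.1.** On $U=\mathbb N$, consider the languages $H_j=\{1\}\cup\{x:x\ge 2^j\}$ for $j\in\mathbb N$. Their intersection is $\{1\}$. Still, outputting an unseen integer at least $2^{q_t}$ achieves $d(H_j)=j$. Take $y_n=2^n$. If $n\ge j$ then $y_n\in H_j$, and if $n<j$ then $y_n\in Y_j$. So the whole sequence lies in every enlarged language $H_j\cup Y_{d(H_j)}$.

The same two cases drive the general proof. The first assertion below is Theorem 3.2 of the source paper, and the second is our refinement.

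**Theorem 3.2.** *Non-uniform generation of $\mathcal C$ under replay is possible if and only if finite sets $E_H\subseteq U\setminus H$ can be chosen so that every $D_E(L)$ is finite.*

*More precisely, a profile $d$ is achievable if and only if there are a sequence $y_1,y_2,\dots$ in $U$ and finite sets $E_H\subseteq U\setminus H$ such that*

$$E_L\subseteq Y_{d(L)}\quad\text{and}\quad D_E(L)<d(L)\qquad\text{for every }L\in\mathcal C.\tag{3}$$

The second assertion contains the first. Condition (3) makes every $D_E(L)$ finite. Conversely, if all $E_L$ and $D_E(L)$ are finite, then (3) holds with $y_n=u_n$ and each $d(L)$ large enough. We now prove the second assertion.

*Proof of sufficiency in Theorem 3.2.* Assume (3). Let $\tau$ be the first round in which $K_E(S_\tau)$ is infinite, with $\tau=\infty$ if there is none. In rounds $t<\tau$, the algorithm outputs $x_1$. In rounds $t\ge\tau$, it outputs the first member of the infinite set

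$$K_E(S_\tau)\setminus(S_t\cup Y_{q_t}).$$

Take an input sequence valid for $L$ and a round $t$ with $q_t\ge d(L)$. The only output before round $\tau$ is $x_1\in L$, so $S_r\subseteq L$ in every round $r\le\tau$. If $t<\tau$, then $S_t$ would be a sample from $L$ of size greater than $D_E(L)$ with $K_E(S_t)$ finite, which is impossible. Hence $t\ge\tau$ and $o_t\in K_E(S_\tau)\subseteq L\cup E_L$. Since $o_t$ avoids both $S_t$ and $Y_{q_t}\supseteq E_L$, it lies in $L\setminus S_t$. □

*Proof of necessity in Theorem 3.2.* Fix an algorithm achieving $d$. For a nonempty sample $S$, the *run on $S$* presents the members of $S$ once each, in order, and then sets $x_{t+1}=o_t$ for all $t\ge|S|$. This run is valid for every $H\supseteq S$. As $U$ is countable, there is a list $T_1,T_2,\dots$ of the nonempty samples in which each occurs infinitely often. Define

$$y_n:=\text{the output in round }n\text{ of the run on }T_n,\qquad E_H:=Y_{d(H)}\setminus H.$$

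It remains to show that $K_E(S)$ is infinite for any sample $S\subseteq L$ with $|S|\ge d(L)$. In the run on $S$, the guarantee for $L$ gives $x_{t+1}=o_t\notin S_t$ for all $t\ge|S|$. So the inputs of this run are distinct, and $q_t=t$ in every round.

Take any of the infinitely many $n\ge|S|$ with $T_n=S$, and any $H\supseteq S$.

- If $n\ge d(H)$, then $y_n=o_n\in H$ by the guarantee for $H$.
- If $n<d(H)$, then $y_n\in Y_{d(H)}\subseteq H\cup E_H$.

Thus $K_E(S)$ contains all these strings $y_n=x_{n+1}$, and they are distinct. □

**Remark 3.3** (Noise)**.** Appendix C of the source paper extends its threshold theorem to inputs that may also come from a hidden set $N$ of at most $b$ noisy strings, with $b$ known. Theorem 3.2 extends to this model too. In (1), (2) and the proof, read the containment of a sample $S$ in a language $H$ as $|S\setminus H|\le b$. The rule for valid inputs was used only twice, and both steps remain correct. The inputs through round $\tau$ lie in $L\cup N$, and the run on $S$ is valid for $H$ with $N=S\setminus H$.

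## 4 CHARACTERIZING THRESHOLD PROFILES

We now deduce Theorem 4.1 of the source paper. By Theorem 3.2, we only need to compare its condition with (3), so the game plays no further part.

**Theorem 4.1.** *A profile $d$ is achievable under replay exactly when the following holds. Whenever $\mathcal A\subseteq\mathcal C$ is nonempty, $d$ is bounded on $\mathcal A$, and $\bigcap\mathcal A$ is finite,*

$$\Big|\bigcap\mathcal A\Big|<d(L)\qquad\text{for every }L\in\mathcal A.\tag{4}$$

*Proof.* For necessity, take $y$ and $E$ satisfying (3). Suppose $d\le m$ on $\mathcal A$ and $S:=\bigcap\mathcal A$ is finite. Every member of $\mathcal A$ contains $S$, so

$$K_E(S)\subseteq\bigcap_{H\in\mathcal A}(H\cup Y_m)=S\cup Y_m.$$

This set is finite, and therefore $|S|\le D_E(L)<d(L)$ for each $L\in\mathcal A$.

For sufficiency, use the list $T_1,T_2,\dots$ from Section 3 and put

$$\mathcal A_n:=\{H\supseteq T_n:d(H)\le n\}.$$

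If $\bigcap\mathcal A_n$ is infinite, let $y_n$ be its first member outside $\{y_1,\dots,y_{n-1}\}$. Otherwise let $y_n=u_1$. Again set $E_H:=Y_{d(H)}\setminus H$.

Take a sample $S\subseteq L$ with $|S|\ge d(L)$, and any of the infinitely many $n\ge d(L)$ with $T_n=S$. Then $L\in\mathcal A_n$ and $|\bigcap\mathcal A_n|\ge|S|\ge d(L)$, so (4) forces $\bigcap\mathcal A_n$ to be infinite. Hence $y_n$ differs from all earlier terms and belongs to each $H\supseteq S$ with $d(H)\le n$. When $d(H)>n$, it belongs to $H\cup E_H$ by definition. So $K_E(S)$ contains infinitely many distinct strings, and (3) holds. □

## AI USE STATEMENT

The proofs and text of this paper were produced by an AI system. They have not been checked in a proof assistant.
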